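# Robust Pricing on Convex Uncertainty Sets: A Square-Root Law for Posted Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller with known unit costs offers $J$ goods to one risk-neutral buyer with additive values, and she minimizes her worst-case regret over an uncertainty set of value profiles. For boxes with a corner at the origin, Koçyiğit, Rujeerapaiboon and Kuhn proved that randomized posted prices are optimal and that deterministic posted prices lose a factor of $e/2$. We determine, up to constant factors, what remains of these guarantees on general compact convex sets. Deterministic bundle prices are always within a factor of $O(\sqrt J)$ of the optimal mechanism. This order is best possible: on a *triangle* with a vertex at the origin, even *randomized* bundle prices can lose a factor of $\Omega(\sqrt J)$ against a menu of lotteries. On a second family of polytopes, deterministic bundle prices lose a factor of $\Omega(\sqrt J)$ against randomized ones. The examples involve very large values, and we prove that this is unavoidable. A constant guarantee survives on line segments, and also on convex sets over which no good's value crosses its cost, where the sharp constant is $e$.

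## 1. Introduction

How much does a poorly informed seller give up by posting prices? We consider a seller ("she") who can supply $J$ indivisible goods at known costs to a buyer ("he") with additive values. She knows only a set that contains his value profile. Her regret is the profit she could have earned by observing this profile minus the expected profit she actually earns, and she wants its worst case to be small.

Three classes of mechanisms are available to her. She can post a price for every bundle, she can draw such a price list at random, or she can offer an arbitrary menu of lotteries. We denote the corresponding minimax regrets by $z_{\rm d}\ge z_{\rm r}\ge z^\star$. The first two classes have the practical merit that the buyer knows what he will receive when he agrees to pay.

Bergemann and Schlag (2008) solve the problem for one good. Koçyiğit et al. (2022), whose work is closest to ours, solve it for any number of goods when the uncertainty set is a box $\times_j[0,\overline v_j]$. They find that separate sales are optimal and that
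$$z_{\rm r}=z^\star\qquad\text{and}\qquad z_{\rm d}=\tfrac e2\,z^\star. \tag{1}$$
They also note that goods whose cost exceeds every possible value can be discarded. A box, however, cannot express any relation between the values of different goods, such as their dependence on a few common factors. Such information leads to other convex sets, and we ask how far (1) extends to them.

Related work on multi-item regret covers several bidders but retains boxes (Zhang 2022, Koçyiğit et al. 2024). Carroll (2017) and Che and Zhong (2021) study worst-case expected revenue when marginals or moments are known. Under a known correlated prior, deterministic mechanisms cannot secure any positive fraction of the optimal revenue (Briest et al. 2015, Hart and Nisan 2019). Our examples borrow from those papers the use of geometrically growing scales. Their results do not transfer to our setting, because regret is an additive loss that must be controlled at every convex combination of the buyer types. The value of randomization has also been studied for minimax regret combinatorial optimization (Mastin et al. 2015) and for robust pricing with uncertain demand functions (Guan and Mišić 2023). We are not aware of earlier bounds on the ratios between $z_{\rm d}$, $z_{\rm r}$ and $z^\star$ for general convex sets.

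Our contributions are as follows.

1. For every compact convex uncertainty set, we prove that $z_{\rm d}\le(2.34\sqrt{J+1}+5.05)\,z^\star$. The factor improves to $2+e$ on line segments. It improves to $e$ if no good's value crosses its cost, which includes the case of zero costs, and this constant is sharp for two goods.

2. For every $J\ge5$, we construct costs and a triangle with a vertex at the origin for which $z_{\rm r}\ge\frac18(\sqrt J-4)\,z^\star$. Thus both identities in (1) fail by the largest possible order of magnitude as soon as the uncertainty set has dimension two.

3. For all large $J$, we construct costs and a polytope for which $z_{\rm d}\ge10^{-3}\sqrt J\,z_{\rm r}$. Hence the worst case over convex sets of each of the three ratios is $\Theta(\sqrt J)$. We do not determine the leading constants.

4. If the $\ell_1$-diameter of a compact convex uncertainty set is at most $\Lambda z^\star$, we show that $z_{\rm d}=O(\sqrt{\log\Lambda/\log\log\Lambda})\,z^\star$ as $\Lambda\to\infty$, uniformly in $J$. Our triangles attain this order as well.

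Section 2 sets up the model. Section 3 proves the guarantees for deterministic prices. Sections 4 and 5 construct the two families of examples.

**Notation.** We set $a^+=\max\{a,0\}$ and $a^-=(-a)^+$, componentwise for vectors. The indicator vector of a bundle $\mathcal B$ is $\mathbf 1_{\mathcal B}$, and $\mathbf 1$ is the all-ones vector. The indicator of a statement $\mathcal E$ is $\mathbb 1_{\mathcal E}$. We write $\operatorname{diam}$ for the diameter in the $\ell_1$-norm. Logarithms are natural, and the Gumbel random variables of Section 5 carry tildes.

## 2. Problem Formulation and Preliminaries

An instance consists of a non-empty compact set $\mathcal V\subseteq\mathbb R^J_+$ of value profiles and a cost vector $\boldsymbol c\in\mathbb R_+^J$. It is convenient to describe the buyer by his *margins* $\boldsymbol y=\boldsymbol v-\boldsymbol c$, which range over $\mathcal Y=\mathcal V-\boldsymbol c$. A fully informed seller would earn
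$$S(\boldsymbol y)=\mathbf 1^\top\boldsymbol y^+=\max_{\boldsymbol q\in[0,1]^J}\boldsymbol q^\top\boldsymbol y .$$
A bundle $\mathcal B$ is *efficient* at $\boldsymbol y$ if $\mathbf 1_{\mathcal B}^\top\boldsymbol y=S(\boldsymbol y)$.

**DEFINITION 1 (MECHANISM).** A mechanism consists of a Borel allocation rule $\boldsymbol q:\mathcal Y\to[0,1]^J$ and a Borel markup rule $\pi:\mathcal Y\to\mathbb R$ such that the buyer's utility $u(\boldsymbol y)=\boldsymbol q(\boldsymbol y)^\top\boldsymbol y-\pi(\boldsymbol y)$ satisfies
$$u(\boldsymbol w)\ge u(\boldsymbol y)+\boldsymbol q(\boldsymbol y)^\top(\boldsymbol w-\boldsymbol y)\quad\forall \boldsymbol y,\boldsymbol w\in\mathcal Y, \tag{IC}$$
$$u(\boldsymbol y)\ge0\quad\forall\boldsymbol y\in\mathcal Y. \tag{IR}$$

The buyer pays $\pi(\boldsymbol y)+\boldsymbol q(\boldsymbol y)^\top\boldsymbol c$, so these are the usual incentive compatibility and individual rationality constraints. The seller's regret at $\boldsymbol y$ splits into the buyer's utility and an *efficiency loss*:
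$$S(\boldsymbol y)-\pi(\boldsymbol y)=u(\boldsymbol y)+\ell(\boldsymbol y),\qquad \ell(\boldsymbol y)=\sum_j\Big[(1-q_j(\boldsymbol y))\,y_j^++q_j(\boldsymbol y)\,y_j^-\Big]. \tag{2}$$
Both terms are non-negative. We denote by $z^\star$ the infimum of the worst-case regret over all mechanisms.

**DEFINITION 2 (POSTED PRICES).** A *deterministic posted price mechanism* is a mechanism whose allocation rule takes values in $\{0,1\}^J$. A *randomized posted price mechanism* is a probability distribution over a jointly measurable family of such mechanisms, and its regret at $\boldsymbol y$ is the expectation of (2). The infima of the worst-case regret over these classes are $z_{\rm d}$ and $z_{\rm r}$, respectively.

By (IC), a deterministic mechanism charges the same amount to all types that receive the same bundle, which explains the name. Conversely, a finite menu of bundles and markups, with a fixed tie-breaking order, defines a deterministic mechanism whenever every type finds an option with non-negative utility. Averaging preserves (IC) and (IR), so $z^\star\le z_{\rm r}\le z_{\rm d}$.

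Convexity enters our analysis through line segments. Part (i) of the next lemma is standard (Myerson 1981, Rochet 1987). Part (iii) adapts the logarithmic calculation behind the single-item solution of Bergemann and Schlag (2008).

**LEMMA 1.** *Let $\mathcal Y$ be convex, and consider a mechanism with worst-case regret at most $r$. For $\boldsymbol y,\boldsymbol w\in\mathcal Y$ and $t\in[0,1]$, set $\boldsymbol y_t=\boldsymbol y+t(\boldsymbol w-\boldsymbol y)$ and*
$$f(t)=S(\boldsymbol y_t),\qquad\varphi(t)=u(\boldsymbol y_t),\qquad g(t)=\boldsymbol q(\boldsymbol y_t)^\top(\boldsymbol w-\boldsymbol y).$$

*(i) The function $g$ is non-decreasing, $\varphi(t)=\varphi(0)+\int_0^tg$, and $\int_0^tg^+\le\varphi(t)\le r$.*

*(ii) For all $t,t'\in[0,1]$, we have $f(t)-f(t')\le r-\varphi(t)+(t-t')g(t)$.*

*(iii) If $\mathcal B$ is efficient at $\boldsymbol y$ and $\theta>0$, then*
$$\theta\,\mathbf 1_{\mathcal B}^\top(\boldsymbol w-\boldsymbol y)\le(e^\theta-1)r+\varphi(1)-\varphi(e^{-\theta}).$$

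*Proof.* By (IC), $g(t)$ is a subgradient of $\varphi$ at $t$. As $g$ is bounded, $\varphi$ is convex and Lipschitz, and $\int_0^tg^+=\varphi(t)-\min_{[0,t]}\varphi$. Since $0\le\varphi\le r$ by (2), assertion (i) follows. Assertion (ii) holds because
$$f(t)\le r+\pi(\boldsymbol y_t)=r-\varphi(t)+\boldsymbol q(\boldsymbol y_t)^\top\boldsymbol y_{t'}+(t-t')g(t)$$
and $\boldsymbol q(\boldsymbol y_t)^\top\boldsymbol y_{t'}\le f(t')$.

For (iii), set $\sigma=\mathbf 1_{\mathcal B}^\top(\boldsymbol w-\boldsymbol y)$, so that $f(t)\ge f(0)+t\sigma$. By (ii) with $t'=0$, almost every $t$ satisfies
$$\frac{\rm d}{{\rm d}t}\,\frac{\varphi(t)-r}{t}=\frac{r-\varphi(t)+tg(t)}{t^2}\ge\frac\sigma t .$$
Integrating over $[e^{-\theta},1]$ yields $\theta\sigma\le(e^\theta-1)r+\varphi(1)-e^\theta\varphi(e^{-\theta})$. The claim follows because $\varphi\ge0$. $\square$

We also use the converse of (i). If $\mathcal Y$ is a segment, then any allocation rule with non-decreasing $g$ satisfies (IC) when the utility is an antiderivative of $g$.

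## 3. Guarantees for Deterministic Posted Prices

We compare $z_{\rm d}$ and $z^\star$ through two parameters of the instance:
$$\Delta=\max_{\mathcal Y}S-\min_{\mathcal Y}S,\qquad D=\sup\big\{\mathbf 1_{\mathcal B}^\top(\boldsymbol w-\boldsymbol y):\ \boldsymbol y,\boldsymbol w\in\mathcal Y,\ \mathcal B\text{ is efficient at }\boldsymbol y\big\}.$$
Thus $D$ measures how much more one type may value the efficient bundle of another type. An item is *borderline* if its margin is strictly positive somewhere on $\mathcal Y$ and strictly negative elsewhere. Let $\kappa\le J$ be the number of borderline items.

**LEMMA 2.** *If $\mathcal Y$ is convex, then the following hold.*

*(i) $D\le ez^\star$.*

*(ii) $\Delta\le(1+\sqrt{\kappa+1})^2z^\star$, and $\Delta\le ez^\star$ if $\kappa=0$.*

*(iii) $\Delta\le2(N+1)z^\star$ for every integer $N\ge1$ with $\operatorname{diam}\mathcal Y\le N^Nz^\star$.*

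*Proof.* Fix $r>z^\star$ and a mechanism with worst-case regret at most $r$. It suffices to prove each conclusion with $r$ in place of $z^\star$. Step $i$ proves the $i$-th assertion.

*Step 1:* Lemma 1(iii) with $\theta=1$ gives $D\le(e-1)r+r$.

*Step 2:* Let $\boldsymbol y$ minimize and $\boldsymbol w$ maximize $S$. Cut the segment between them wherever a margin changes sign. This creates at most $\kappa+1$ closed pieces, and on each piece a single bundle is efficient throughout. Apply Lemma 1(iii) to the endpoints of each piece and sum the inequalities. The left-hand sides add up to $\theta\Delta$. The utility increments on the right belong to non-overlapping intervals, so by Lemma 1(i) they add up to at most $r$. Hence
$$\theta\Delta\le(\kappa+1)(e^\theta-1)r+r .$$
If $\kappa=0$, take $\theta=1$. In general, take $\theta=(\kappa+1)^{-1/2}\le1$ and use $e^\theta-1\le\theta+\theta^2$ to obtain $\Delta\le(\kappa+1+2\sqrt{\kappa+1})r$.

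*Step 3:* Consider the same segment, and suppose that $\Delta\ge2(N+1)r$. Choose $0=t_0<\dots<t_{N+1}\le1$ with $f(t_i)=f(0)+2ri$, and set $d_i=t_i-t_{i-1}$. Lemma 1(ii) gives $g(t_i)\ge r/d_i$ for $i\ge1$. By Lemma 1(i),
$$r\ge\sum_{i=1}^N\big(\varphi(t_{i+1})-\varphi(t_i)\big)\ge r\sum_{i=1}^N\frac{d_{i+1}}{d_i}.$$
The inequality of arithmetic and geometric means implies $d_{N+1}\le d_{N+1}/d_1\le N^{-N}$. As $S$ is $1$-Lipschitz in the $\ell_1$-norm, we find $2r\le d_{N+1}\operatorname{diam}\mathcal Y\le z^\star<r$, a contradiction. $\square$

Next we construct a price list in which more valuable bundles receive larger discounts. Proportional discounts serve a similar purpose in Balcan et al. (2008), where the idea is credited to Nisan, and in Madarász and Prat (2017). We also use the cost-based two-part tariff of Armstrong (1999).

**LEMMA 3.** *Every instance satisfies $z_{\rm d}\le\min\{\Delta,\ D+\sqrt{2D\Delta}\}$.*

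*Proof.* We offer only the bundles $\mathcal B(\boldsymbol y)=\{j:y_j>0\}$, $\boldsymbol y\in\mathcal Y$. If all of them carry the markup $\min_{\mathcal Y}S$, then every type participates and the regret is at most $\Delta$.

For the second bound, fix $\overline D>D$ and set $R=\overline D+(2\overline D\Delta)^{1/2}$. For each offered bundle, define
$$h_{\mathcal B}=\max_{\boldsymbol w\in\mathcal Y}\mathbf 1_{\mathcal B}^\top\boldsymbol w,\qquad b_{\mathcal B}=\Big(2\overline D\big(\max_{\mathcal Y}S-h_{\mathcal B}\big)\Big)^{1/2},$$
and charge the markup $h_{\mathcal B}-(R-b_{\mathcal B})$. Since $\min_{\mathcal Y}S\le h_{\mathcal B}\le\max_{\mathcal Y}S$, we have $0\le b_{\mathcal B}\le R-\overline D$.

Fix a type $\boldsymbol y$, and let $\mathcal B=\mathcal B(\boldsymbol y)$. Then $0\le h_{\mathcal B}-S(\boldsymbol y)\le\overline D$, so $\mathcal B$ gives him a utility of at least $R-b_{\mathcal B}-\overline D\ge0$. This proves (IR). The bundle $\mathcal B'$ that he chooses gives him at most $R-b_{\mathcal B'}$, and therefore $b_{\mathcal B'}\le b_{\mathcal B}+\overline D$. It follows that
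$$h_{\mathcal B}-h_{\mathcal B'}=\frac{(b_{\mathcal B'}-b_{\mathcal B})(b_{\mathcal B'}+b_{\mathcal B})}{2\overline D}\le b_{\mathcal B'} .$$
Indeed, the fraction is non-positive if $b_{\mathcal B'}\le b_{\mathcal B}$, and otherwise its numerator is at most $\overline D\cdot2b_{\mathcal B'}$. As $S(\boldsymbol y)\le h_{\mathcal B}$, the regret $S(\boldsymbol y)-h_{\mathcal B'}+R-b_{\mathcal B'}$ is at most $R$. Now let $\overline D\downarrow D$. $\square$

On a segment, any mechanism can be rounded directly.

**LEMMA 4.** *If $\mathcal Y$ is a line segment, then $z_{\rm d}\le D+2z^\star$.*

*Proof.* Fix a mechanism with worst-case regret at most $r$. A minimizer $\boldsymbol y$ of $S$ splits $\mathcal Y$ into at most two segments. Consider one of them, with other endpoint $\boldsymbol w$, and use the notation of Lemma 1.

Choose $0=t_0<\dots<t_p=1$ such that a single bundle $\mathcal B_i$ is efficient on $[t_{i-1},t_i]$. As $f$ is convex and minimal at $0$, the slopes $\sigma_i=\mathbf 1_{\mathcal B_i}^\top(\boldsymbol w-\boldsymbol y)$ are non-negative and non-decreasing. Moreover, $\sigma_1\le D$. Let $i(t)$ be the largest $i$ with $t_{i-1}\le t$ and $\sigma_i\le2g(t)$, or $i(t)=1$ if there is none. Give type $\boldsymbol y_t$ the bundle $\mathcal B_{i(t)}$ and the utility $\int_0^t\sigma_{i(\tau)}\,{\rm d}\tau$.

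Treat the other segment in the same way, using either of the two bundles at $\boldsymbol y$. On both sides of $\boldsymbol y$, the outward slope is non-negative and non-decreasing in the distance from $\boldsymbol y$. The slope along all of $\mathcal Y$ is therefore monotone, and we have defined a deterministic mechanism.

The new utility at $\boldsymbol y_t$ is at most $\sigma_1+2\int_0^tg^+\le D+2\varphi(t)$. To bound the efficiency loss, write $i=i(t)$. The loss vanishes if $t\le t_i$. Otherwise $\sigma_{i+1}>2g(t)$, and the loss is at most $\Gamma=f(t)-f(t_i)$ because $\sigma_i\ge0$. Convexity gives $\Gamma\ge\sigma_{i+1}(t-t_i)\ge2g(t)(t-t_i)$, so Lemma 1(ii) yields $\Gamma\le r-\varphi(t)+\Gamma/2$. In both cases the loss is at most $2(r-\varphi(t))$, and the regret is at most $D+2r$. $\square$

**THEOREM 1.** *Let $\mathcal V$ be compact and convex.*

*(i) We have $z_{\rm d}\le\big(e+\sqrt{2e}\,(1+\sqrt{\kappa+1})\big)z^\star\le(2.34\sqrt{J+1}+5.05)\,z^\star$.*

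*(ii) If $\operatorname{diam}\mathcal V\le N^Nz^\star$ for an integer $N\ge1$, then $z_{\rm d}\le\big(e+2\sqrt{e(N+1)}\big)z^\star$.*

*(iii) If no item is borderline, then $z_{\rm d}\le ez^\star$.*

*(iv) If $\mathcal V$ is a line segment, then $z_{\rm d}\le(2+e)z^\star$.*

*Proof.* Substitute the bounds of Lemma 2 into Lemmas 3 and 4. $\square$

**PROPOSITION 1.** *For $J=2$ and $\boldsymbol c=\boldsymbol 0$, the supremum of $z_{\rm d}/z^\star$ over compact convex sets with $z^\star>0$ equals $e$. Over two-point sets, no bound of the form $z_{\rm d}\le Cz^\star$ holds.*

*Proof.* For $H>1$, consider the types $\boldsymbol y_t=(1+Ht,\ H-(H-1)t)$, $t\in[0,1]$, which satisfy $S(\boldsymbol y_t)=H+1+t$. All values are at least $1$. A deterministic mechanism with worst-case regret below $1$ would thus give both items to both endpoints, at a common price of at most $H+1$. Its regret at $\boldsymbol y_1$ would then be at least $1$. Hence $z_{\rm d}\ge1$, both for the segment and for its pair of endpoints.

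On the segment, let $g(t)=(1+\log t)^+$ with $g(0)=0$, and allocate $(1-(1-g(t))/H,\ 1)$. The slope of this allocation along the segment is $g(t)$, so it forms a mechanism with the utility $\int_0^tg$. Its regret is
$$\int_0^tg+(1-g(t))\Big(t+\frac1H\Big)\le\frac1e+\frac1H .$$
For the two endpoints alone, sell the lottery $(1-1/H,1)$ to $\boldsymbol y_0$ at the price $H+1-1/H$, which is its value to both types. Sell both items to $\boldsymbol y_1$ at the price $H+2$. The worst-case regret is $1/H$. Letting $H\to\infty$ and using Theorem 1(iii) completes the proof. $\square$

## 4. Lotteries versus Randomized Posted Prices

Both of our large examples contain the same family of items, which we call a *ladder*. Fix an integer $n\ge2$, and set
$$K=n^2,\qquad\varepsilon=n^{-3},\qquad M=3n^3 .$$
Divide the items $1,\dots,K$ into $n$ consecutive blocks of length $n$. Set $a_j=-1/n$ in the odd blocks and $a_j=1/n$ in the even blocks. The partial sums $A_k=\sum_{j\le k}a_j$ lie in $[-1,0]$, with $A_{in}=-1$ for odd $i$ and $A_{in}=0$ for even $i$. The margins depend on two parameters $t,x\in[0,1]$ through
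$$y_j(t,x)=1+\varepsilon(1-M^jt)+a_jx+a_j^-,\qquad j=1,\dots,K. \tag{3}$$
As $t$ decreases, the items become profitable one after another. The taste parameter $x$ changes the value of a single item by at most $1/n$, but it can change the value of a block by $1$, in alternating directions. A seller who cannot neutralize this effect must concede additional utility in every block.

Let $k(t)$ be the number of ladder items with $M^jt\le1$. Define $L_k(t)=\varepsilon\sum_{j\le k}(1-M^jt)$ for $k=0,\dots,K$, and call $t_i=M^{-in}$, $i=1,\dots,n$, the *checkpoints*.

**LEMMA 5.** *The ladder has the following properties, where statements about indices above $K$ are void.*

*(i) The difference $\sum_{j\le k}y_j(t,x)-L_k(t)-A_kx$ does not depend on $(t,x)$.*

*(ii) The increment $L_j(t)-L_{j-1}(t)$ is non-negative for $j\le k(t)$, negative for $j>k(t)$, and at most $-2$ for $j\ge k(t)+2$. Moreover, $0\le L_{k(t)}(t)\le1/n$.*

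*(iii) We have $1\le y_j\le2$ for $j\le k(t)$, $\ y_{k(t)+1}\le1+1/n$, and $y_j\le-1$ for $j\ge k(t)+2$.*

*(iv) In any instance containing the ladder, if a type with $t=t_i$ receives the allocation $\boldsymbol q$ with efficiency loss $\ell$, then $\big|\sum_{j=1}^Kq_ja_j-A_{in}\big|\le\ell/n$.*

*Proof.* We have $a_jx+a_j^-\in[0,1/n]$ and $\varepsilon K=1/n$. If $M^jt\ge M$, which holds for $j\ge k(t)+2$, then $\varepsilon(1-M^jt)\le\varepsilon-3\le-2$ and $y_j\le\varepsilon+1/n-2\le-1$. Assertions (i)–(iii) now follow from (3).

At the checkpoint $t_i$, we have $y_j\ge1$ for $j\le in$. For all $j>in$, we have $M^jt_i\ge M$ and hence $y_j\le-1$. Thus (2) gives $\ell\ge\sum_{j=1}^K|q_j-\mathbb 1_{j\le in}|$, and (iv) follows from $|a_j|=1/n$. $\square$

The *triangle instance* consists of the ladder and one more item with margin
$$y_0(t,x)=-n-n^2(1-x).$$
The parameters range over $\{(t,x):t,x\ge0,\ t+x\le1\}$. The costs are $\boldsymbol c=-\boldsymbol y(1,0)$, which are positive by the preceding proof. The values are then $v_0=n^2x$ and $v_j=\varepsilon M^j(1-t)+a_jx$, and they are non-negative because $x\le1-t$. Hence $\mathcal V\subseteq\mathbb R_+^{K+1}$ is a triangle with a vertex at the origin.

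**LEMMA 6.** *The triangle instance satisfies $1/e\le z^\star\le2+3/n$.*

*Proof.* For $k=0,\dots,K$, let lottery $k$ deliver the items $1,\dots,k$ with certainty and item $0$ with probability $|A_k|/n^2$. Item $0$ contributes $-A_kx$ plus a constant to the expected margin. By Lemma 5(i), we can therefore set the markups so that lottery $k$ gives every type $(t,x)$ the utility $L_k(t)$.

Assign lottery $k(t)$ to type $(t,x)$. By Lemma 5(ii), this defines a mechanism with $u\le1/n$. By Lemma 5(iii), the ladder contributes at most $1+1/n$ to the efficiency loss. Item $0$ contributes at most $(n+n^2)/n^2=1+1/n$. The upper bound follows from (2).

For the lower bound, choose $t$ with $y_K(t,0)=0$. The bundle $\{j:y_j(t,0)\ge0\}$ is efficient at $(t,0)$ and contains item $K$. Moving to $(0,0)$ lowers no margin and raises $y_K$ by at least $1$. Thus $D\ge1$, and Lemma 2(i) applies. $\square$

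**LEMMA 7.** *The triangle instance satisfies $z_{\rm r}\ge(n-1)/4$.*

*Proof.* We derive a linear inequality that holds for every deterministic mechanism (Step 1) and then take expectations (Step 2).

*Step 1:* Consider any mechanism in which $q_0$ takes only the values $0$ and $1$. Set $\overline x=1-1/(2n)$. The types $(t_i,0)$ and $(t_i,\overline x)$ lie in the triangle because $t_i\le1/M$. Define
$$U_i=u(t_i,\overline x)+u(t_i,0),\qquad\delta_i=u(t_i,\overline x)-u(t_i,0).$$
All margins are non-increasing in $t$, so (IC) implies that $u(t_i,0)$ and $u(t_i,\overline x)$ are non-decreasing in $i$. Therefore
$$U_{i+1}-U_i\ge|\delta_{i+1}-\delta_i|. \tag{4}$$

For even $i$, let $\boldsymbol q$ and $\ell_i$ be the allocation and efficiency loss at $(t_i,0)$. By (IC) and Lemma 5(iv),
$$\delta_i\ge\overline x\Big(n^2q_0+\sum_{j=1}^Kq_ja_j\Big)\ge-\frac{\ell_i}n .$$
For odd $i$, let $\boldsymbol q$ and $\ell_i$ be the allocation and efficiency loss at $(t_i,\overline x)$. If $q_0=0$, the same argument gives
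$$\delta_i\le\overline x\sum_{j=1}^Kq_ja_j\le-\overline x+\frac{\ell_i}n .$$
If $q_0=1$, then $\ell_i\ge n$ because $y_0\le-n$.

We claim that
$$U_{i+1}-U_i\ge\overline x-\frac{\ell_i+\ell_{i+1}}n,\qquad i=1,\dots,n-1. \tag{5}$$
Exactly one of $i$ and $i+1$ is odd. If $q_0=0$ at the type selected for that index, then (5) follows from (4) and the two preceding bounds. Otherwise, the right-hand side of (5) is negative and the left-hand side is non-negative. Summing (5) and using $U_1\ge0$ yields
$$U_n+\frac1n\sum_{i=1}^{n-1}(\ell_i+\ell_{i+1})\ge(n-1)\overline x . \tag{6}$$

*Step 2:* The types that appear in (6) do not depend on the mechanism. If a randomized posted price mechanism has worst-case regret $r$, then every utility and every efficiency loss in (6) has expectation at most $r$. Hence
$$(n-1)\overline x\le2r+\frac{2(n-1)}n\,r=4\overline x\,r .\qquad\square$$

**THEOREM 2.** *For every $J\ge5$, there exist costs and a triangle $\mathcal V\subseteq\mathbb R_+^J$ with a vertex at the origin such that $z^\star>0$ and*
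$$z_{\rm d}\ge z_{\rm r}\ge\frac{\sqrt J-4}{8}\,z^\star .$$

*Proof.* Take $n=\lfloor\sqrt{J-1}\rfloor\ge\sqrt J-1$, and pad the triangle instance with items of zero value and cost. By Lemmas 6 and 7,
$$\frac{z_{\rm r}}{z^\star}\ge\frac{n(n-1)}{4(2n+3)}\ge\frac{n-3}8 .\qquad\square$$

**REMARK 1.** The order $\sqrt N$ in Theorem 1(ii) is also best possible. With $N=2n^2$, the triangle instance satisfies
$$\operatorname{diam}\mathcal V\le n^2+n+2\varepsilon M^K\le M^K/3\le N^Nz^\star,$$
because $M\le N^2$ and $z^\star\ge1/e$. Its ratio $z_{\rm r}/z^\star$ is at least $(\sqrt{N/2}-3)/8$. Thus the worst case of $z_{\rm d}/z^\star$ over convex instances with $0<\operatorname{diam}\mathcal V\le\Lambda z^\star$ and any number of items is $\Theta(\sqrt{\log\Lambda/\log\log\Lambda})$. $\square$

**REMARK 2.** Every type values item $0$ strictly below its cost, so it is a costly screening instrument in the sense of Yang (2021). On a box such an item can be discarded. Here, inequality (6) also covers every lottery mechanism with $q_0\equiv0$, so discarding item $0$ raises the minimax regret by a factor of $\Omega(\sqrt J)$. This is the worst possible order on convex sets, because the menus of Lemma 3 never contain such items. $\square$

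## 5. Randomized versus Deterministic Posted Prices

In the triangle instance, $z_{\rm r}$ and $z_{\rm d}$ are both of order $n$. We now show that randomizing the price list can itself be worth a factor of order $\sqrt J$.

Let $n$ be even. The *cube instance* has parameters $(t,\boldsymbol\lambda)\in[0,1]\times[0,1]^K$, and we set $x=\frac1K\sum_{l=1}^K\lambda_l$. It contains

- the $K$ ladder items (3),
- $n/2$ *common* items, each with margin $(x-1)/n$, and
- $K$ *idiosyncratic* items with margins $2(\lambda_l-1)/K$, $l=1,\dots,K$.

There are $2n^2+n/2$ items, and $\mathcal Y$ is an injective affine image of a cube. We choose any non-negative costs large enough to make all values non-negative. The margins of the common and idiosyncratic items are non-positive and add up to at least $-5/2$.

The common items can cancel only half of the oscillation of $A_kx$. The other half must be canceled by a sample of idiosyncratic items. A random sample represents every fixed $\boldsymbol\lambda$ well, whereas a deterministic sample can be exploited.

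**LEMMA 8.** *The cube instance satisfies $z_{\rm d}\ge n/128-1$.*

*Proof.* Fix a deterministic mechanism with worst-case regret $r$. We may assume that $r\le n/8$. We show that the gradients of the buyer's utility at consecutive checkpoints are far apart (Step 1), and we then follow these gradients to accumulate utility (Step 2). We use the inner product $\langle\boldsymbol\gamma,\boldsymbol\lambda\rangle=\boldsymbol\gamma^\top\boldsymbol\lambda/K$ and its norm.

*Step 1:* Suppose that type $(t_i,\boldsymbol\lambda)$ receives the ladder allocation $\boldsymbol q$, exactly $C$ common items, and the set $\mathcal T$ of idiosyncratic items. By (IC),
$$u(t_i,\boldsymbol\lambda')\ge u(t_i,\boldsymbol\lambda)+\langle\boldsymbol\gamma,\boldsymbol\lambda'-\boldsymbol\lambda\rangle\quad\forall\boldsymbol\lambda'\in[0,1]^K, \tag{7}$$
where $\gamma_l=\sum_{j=1}^Kq_ja_j+C/n+2\cdot\mathbb 1_{l\in\mathcal T}$. Lemma 5(iv) and $0\le C/n\le1/2$ show that every coordinate satisfies
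$$\gamma_l\in\begin{cases}[-\frac98,-\frac38]\cup[\frac78,\frac{13}8]&\text{if }i\text{ is odd},\\[1mm] [-\frac18,\frac58]\cup[\frac{15}8,\frac{21}8]&\text{if }i\text{ is even}.\end{cases}$$
These two sets are at distance $1/4$ from each other.

*Step 2:* Set $\boldsymbol\lambda^0=\boldsymbol 0$. For $i=1,\dots,n$, let $\boldsymbol\gamma^i$ be the vector $\boldsymbol\gamma$ of type $(t_i,\boldsymbol\lambda^{i-1})$, and define $\boldsymbol\lambda^i=\frac14(\boldsymbol\gamma^i+\frac54\mathbf 1)$. By Step 1, $\boldsymbol\lambda^i\in[0,1]^K$ and $\|\boldsymbol\gamma^i-\boldsymbol\gamma^{i-1}\|\ge1/4$ for $i\ge2$.

Write $u_i=u(t_i,\boldsymbol\lambda^i)$. As before, $u$ is non-increasing in $t$. For $i\ge2$, inequality (7) therefore gives
$$u_i-u_{i-1}\ge\tfrac14\langle\boldsymbol\gamma^i,\boldsymbol\gamma^i-\boldsymbol\gamma^{i-1}\rangle=\tfrac18\big(\|\boldsymbol\gamma^i\|^2-\|\boldsymbol\gamma^{i-1}\|^2+\|\boldsymbol\gamma^i-\boldsymbol\gamma^{i-1}\|^2\big).$$
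Summing over $i$ and using $u_1\ge0$ and $\|\boldsymbol\gamma^1\|\le13/8$, we obtain
$$r\ge u_n\ge\frac{n-1}{128}-\frac18\Big(\frac{13}8\Big)^2\ge\frac n{128}-1 .\qquad\square$$

Our random price list relies on the identity underlying the logit model (McFadden 1974). A standard Gumbel variable has distribution function $\exp(-e^{-z})$. If finitely many such variables $\tilde G_\alpha$ are independent, then for any constants $b_\alpha$,
$$\max_\alpha\,(b_\alpha+\tilde G_\alpha)-\log\sum_\alpha e^{b_\alpha}\quad\text{is standard Gumbel}. \tag{8}$$
This follows by multiplying distribution functions. A standard Gumbel variable also satisfies $\mathbb P(|\tilde G|>z)\le2e^{-z}$ for $z\ge0$.

**LEMMA 9.** *The cube instance satisfies $z_{\rm r}\le21/4+o(1)$ as $n\to\infty$.*

*Proof.* We construct a random menu (Step 1), analyze the buyer's choice of idiosyncratic items (Step 2), and bound the regret on a likely event (Step 3) and on its complement (Step 4). All error terms are uniform in the type.

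*Step 1:* For $k=0,\dots,K$, define
$$s(k)=\mathbb 1_{A_k<-1/2},\qquad C_k=n\Big(|A_k|-\frac{s(k)}2\Big),\qquad P_k=1+\sum_{j=1}^k\mathbb 1_{s(j)\ne s(j-1)} .$$
Then $C_k\in\{0,\dots,n/2\}$. As $s$ changes once per block, $1\le P_k\le n+1$.

For every $k$ and every $\mathcal T\subseteq\{1,\dots,K\}$, offer the bundle made of the first $k$ ladder items, the first $C_k$ common items, and the idiosyncratic items in $\mathcal T$. By Lemma 5(i), its total margin equals
$$L_k(t)-\frac{s(k)x}2+\frac2K\sum_{l\in\mathcal T}\lambda_l$$
plus a constant that does not depend on the type.

Set $\beta=n^{3/2}$, $p_0=3/8$, $p_1=5/8$ and $\mu_s(\mathcal T)=p_s^{|\mathcal T|}(1-p_s)^{K-|\mathcal T|}$. Draw independent standard Gumbel variables $\tilde G_{s,\mathcal T}$ for all $s\in\{0,1\}$ and all $\mathcal T$. Choose the markups so that option $(k,\mathcal T)$ gives the utility $L_k(t)+P_k/n+W_{s(k)}(\mathcal T)$, where
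$$W_s(\mathcal T)=\frac2K\sum_{l\in\mathcal T}\lambda_l-\frac{sx}2+\frac{\log\mu_s(\mathcal T)+\tilde G_{s,\mathcal T}}\beta .$$
The buyer may also take nothing and pay nothing. Ties are broken by a fixed order that favors larger $k$. Each realization is a deterministic posted price mechanism.

*Step 2:* Fix a type $(t,\boldsymbol\lambda)$. Set $W_s=\max_{\mathcal T}W_s(\mathcal T)$ and $\xi_l=2\beta\lambda_l/K\in[0,2/\sqrt n]$. By (8),
$$W_s=\frac1\beta\sum_{l=1}^K\log(1-p_s+p_se^{\xi_l})-\frac{sx}2+\frac{\tilde G_s}\beta$$
for standard Gumbel variables $\tilde G_0$ and $\tilde G_1$.

Let $\psi(\xi)=\log(\frac58+\frac38e^\xi)-\frac38\xi$. Since $p_0+p_1=1$, we have $\log(1-p_s+p_se^\xi)=p_s\xi+\psi((-1)^s\xi)$. Moreover, $\sum_l\xi_l=2\beta x$ and $2p_s-s/2=3/4$. Hence
$$W_s=\frac{3x}4+\Psi_s+\frac{\tilde G_s}\beta,\qquad\text{where}\quad\Psi_s=\frac1\beta\sum_{l=1}^K\psi\big((-1)^s\xi_l\big).$$
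We have $\psi(0)=\psi'(0)=0$. With $\rho=3e^\xi/(5+3e^\xi)$, we also have $\psi''=\rho(1-\rho)\in[0,\frac14]$ and $|\psi'''|=\rho(1-\rho)|1-2\rho|\le\frac14$. Taylor's theorem gives $0\le\psi(\xi)\le\xi^2/8$ and $|\psi(\xi)-\psi(-\xi)|\le|\xi|^3/12$. As $K/\beta=\sqrt n$, it follows that
$$0\le\Psi_s\le\frac1{2\sqrt n},\qquad|\Psi_0-\Psi_1|\le\frac2{3n}. \tag{9}$$

*Step 3:* Set $Q_k=P_k/n+W_{s(k)}$. The best option with index $k$ gives the utility $L_k(t)+Q_k$. Let $\mathcal E$ be the event that $|\tilde G_0|,|\tilde G_1|\le\sqrt n/6$. On $\mathcal E$, we have $|\tilde G_s|/\beta\le1/(6n)$, so (9) yields $|W_0-W_1|\le1/n$. Consequently,
$$Q_0>0,\qquad0\le Q_k-Q_{k-1}\le2/n,\qquad Q_k\le7/4+o(1).$$
By Lemma 5(ii), the sequence $L_k(t)+Q_k$ starts positive, is non-decreasing up to $k(t)$, and is strictly decreasing from $k(t)+1$ on. The buyer thus chooses an option with index $k(t)$ or $k(t)+1$, and his utility is at most $7/4+o(1)$.

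If he chooses the index $j=k(t)+1$, then $L_j(t)-L_{j-1}(t)\ge-2/n$, so $y_j\ge1-2/n\ge0$. In either case, Lemma 5(iii) bounds the efficiency loss on the ladder by $1+1/n$. The other items contribute at most $5/2$. The regret on $\mathcal E$ is therefore at most $21/4+o(1)$.

*Step 4:* In every realization, option $(k,\mathcal T)$ has a total margin of at least $L_k(t)-5/2$ and gives a utility of at most $L_k(t)+Q_k$. Its markup is therefore at least $-5/2-Q_k$. Since $S\le2K$ and $Q_k\le3+|\tilde G_0|+|\tilde G_1|$, the regret never exceeds $2K+6+|\tilde G_0|+|\tilde G_1|$. This bound also holds if the buyer takes nothing.

The complement of $\mathcal E$ has probability at most $4e^{-\sqrt n/6}$. By the Cauchy–Schwarz inequality, it contributes $O(n^2e^{-\sqrt n/12})=o(1)$ to the expected regret. $\square$

**THEOREM 3.** *For every sufficiently large $J$, there exist costs and a convex polytope $\mathcal V\subseteq\mathbb R_+^J$ such that $z^\star>0$ and $z_{\rm d}\ge10^{-3}\sqrt J\,z_{\rm r}$.*

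*Proof.* Let $n$ be the largest even integer with $2n^2+n/2\le J$, so that $n=\sqrt{J/2}-O(1)$. Pad the cube instance with items of zero value and cost. For large $n$, Lemma 8 gives $z_{\rm d}>0$, and Theorem 1 then gives $z_{\rm r}\ge z^\star>0$. By Lemmas 8 and 9,
$$\frac{z_{\rm d}}{z_{\rm r}}\ge(1-o(1))\frac{\sqrt J}{672\sqrt2},$$
and $672\sqrt2<1000$. $\square$

Combining Theorems 1–3 with $z^\star\le z_{\rm r}\le z_{\rm d}$ determines the order of all three gaps.

**COROLLARY 1.** *Over all instances with $J$ items, non-negative costs, a compact convex uncertainty set and $z^\star>0$, the supremum of each of the ratios*
$$\frac{z_{\rm d}}{z^\star},\qquad\frac{z_{\rm r}}{z^\star},\qquad\frac{z_{\rm d}}{z_{\rm r}}$$
*is $\Theta(\sqrt J)$.*

On boxes with a corner at the origin, these ratios equal $e/2$, $1$ and $e/2$, respectively, by (1).
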